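# The exact accuracy of the reference panel lasso when it does not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference panel lasso predicts a trait from marginal summary statistics by replacing the Gram matrix of the training data with that of an external panel. When the panel has fewer individuals than there are variants, its objective can be unbounded below. In this paper, we determine when this happens and what cyclic coordinate descent then returns. In the proportional regime, there is a sharp penalty level below which no minimizer exists. Below that level the iterates diverge along a ray, and we derive the exact limiting distribution and out-of-sample $R^2$ of the ray for block-correlated Gaussian predictors. The formulas show that the sweep corrects for local correlation even when the panel size is an arbitrarily small fraction of the dimension, which lasso, ridge and elastic net minimizers cannot do. In particular, there are models in which all these minimizers, however tuned, explain almost none of the heritability, while the diverging iterates with a damped step explain almost all of it. The proof uses approximate message passing to solve a non-symmetric variational inequality.

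## 1 Introduction

Polygenic scores are usually trained without access to the training genotypes. A genome-wide association study of $n_x$ individuals and $p$ variants releases the vector $X^\top y$. The correlation among variants, called linkage disequilibrium (LD), is estimated from a separate reference panel $W$ of $n_w$ individuals. The reference panel lasso is

$$
\hat\beta_{\rm LW}(\lambda)\in\arg\min_{\beta}\ \frac{1}{2n_w}\|W\beta\|^2-\frac1{n_x}\beta^\top X^\top y+\frac{\lambda}{\sqrt p}\|\beta\|_1, \tag{1}
$$

and it is computed by cyclic coordinate descent (Mak et al., 2017). Su et al. (2024) used approximate message passing (AMP) to obtain its exact risk when $p$, $n_x$ and $n_w$ grow proportionally.

The ordinary lasso always has a minimizer, because $X^\top y$ lies in the row space of $X$. It need not lie in the row space of $W$. If $n_w<p$, the quadratic term in (1) vanishes on a large subspace, where only the penalty opposes the linear term. Coordinate descent still runs, and its output can still be evaluated, since $R^2$ ignores scale. This leads to two questions.

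> *For which $\lambda$ does the reference panel lasso exist? When it does not, how well do the diverging iterates predict?*

Earlier work treats the mismatch between $X^\top y$ and $W$ as something to avoid. Mak et al. (2017) stabilize (1) with a ridge term. Dun et al. (2024) show that the mismatch can make Bayesian analogues improper, and remove it by projection. Li et al. (2022) obtain minimax rates for very sparse signals, with $\lambda$ at least of order $\sqrt{\log p}$. The later exact results of Fu et al. (2024) and Su et al. (2025) concern linear estimators. Su et al. (2024) state their lasso theorems for every $\lambda>0$; we show that a restriction is needed whenever $p/n_w$ tends to a limit above one.

The closest analogue is logistic regression. There, Candès and Sur (2020) found the existence threshold, and gradient descent diverges towards the maximum-margin direction (Soudry et al., 2018), whose risk follows from Gaussian comparison inequalities (Montanari et al., 2019). We obtain our threshold by the conic method of Candès and Sur. The second question needs a different method. Our ray is determined by a limit cycle of projections onto $p$ slabs with empty intersection, and such cycles have no general variational characterization (Baillon et al., 2012).

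We instead construct an approximation of the ray by AMP, following the strategy of Bayati and Montanari (2012), with the stationary start used by Donoho and Montanari (2016) and Su et al. (2024). The construction cuts the sweep into finitely many segments. Dandi et al. (2025) used that device for a bounded number of scans of a spin glass, and conjectured agreement with single-site updates. Our results hold for single-coordinate updates and an unbounded number of sweeps.

Our contributions are as follows. First, we locate the existence threshold $\lambda_c$. Second, for $\lambda<\lambda_c$ we give the exact law and accuracy of the diverging iterates in terms of two scalar equations. This is our main result. Last, we show that for small panels the iterates can predict far better than every lasso, ridge or elastic net minimizer built from the same Gram matrix. Table 1 gives a summary.

*Table 1: Exact results for the reference panel lasso when $n_w<p$.*

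| | $\Sigma=I_p$ | Correlated variants |
|---|---|---|
| Risk for $\lambda>\lambda_c$ | Su et al. (2024) | Su et al. (2024) |
| The threshold $\lambda_c$ | Theorem 1 | Theorem 2 |
| Accuracy for $\lambda<\lambda_c$ | Theorem 1 | Theorem 3 |

**Paper overview.** Section 2 introduces the model and the algorithm. Section 3 treats isotropic features, and Section 4 treats correlated features. Section 5 compares the iterates with regularized minimizers. Section 6 discusses limitations. The appendix contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_\Sigma^2=x^\top\Sigma x$, and ${\rm soft}(x;\lambda)={\rm sign}(x)(|x|-\lambda)_+$, applied coordinatewise. A function $\phi$ is pseudo-Lipschitz if $|\phi(x)-\phi(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $p$.

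## 2 Reference panel-based estimators and their computation

### 2.1 The model

Let $y=X\beta_0+\epsilon$, with $X\in\mathbb R^{n_x\times p}$, and let $W\in\mathbb R^{n_w\times p}$.

**Condition 1.** As $p\to\infty$, $p/n_x\to\gamma_x\in(0,\infty)$ and $p/n_w\to\gamma_w\in(1,\infty)$.

**Condition 2.** The variants form $p/d$ consecutive blocks of fixed size $d$, indexed by a subscript $(m)$, and $\Sigma$ is block diagonal. The pairs $(\Sigma_{(m)},\sqrt p\,\beta_{0,(m)})$ are i.i.d. copies of $(\Sigma_0,\bar\beta)$. Here $\Sigma_0\succeq c_0I_d$ is a correlation matrix, $c_0>0$ is a constant, and $\mathbb E\|\bar\beta\|_{\Sigma_0}^2/d=h^2\in(0,1)$.

**Condition 3.** $X=X_0\Sigma^{1/2}$ and $W=W_0\Sigma^{1/2}$, where $X_0,W_0$ have i.i.d. $N(0,1)$ entries, and $\epsilon\sim N(0,(1-h^2)I)$. The objects $X_0$, $W_0$, $\epsilon$ and $(\Sigma,\beta_0)$ are independent.

The effects may be sparse or dense, and may depend on the local LD. None of the procedures below is told the blocks. Throughout, $Z,Z'$ are independent $N(0,I_d)$ vectors, independent of $(\Sigma_0,\bar\beta)$, and

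$$
S=\Sigma_0\bar\beta+\sqrt{\gamma_x}\,\Sigma_0^{1/2}Z'
$$

represents one block of summary statistics.

### 2.2 Estimators and risk measure

Put $G=W/\sqrt{n_w}$, with columns $g_j$, and $s=\sqrt p\,X^\top y/n_x$. For $\lambda,\lambda_2\ge0$, let

$$
F_{\lambda,\lambda_2}(b)=\tfrac12\|Gb\|^2-s^\top b+\lambda\|b\|_1+\tfrac{\lambda_2}{2}\|b\|^2 .
$$

In the variable $b=\sqrt p\,\beta$, the case $\lambda_2=0$ is (1), the case $\lambda=0$ is the reference panel ridge estimator, and the general case is the elastic net.

Coordinate descent with step $\delta\in(0,2)$ starts from $b=0$. In each sweep it updates $j=1,\dots,p$ in order:

$$
b_j\leftarrow\frac{{\rm soft}(a_jb_j+s_j-g_j^\top Gb;\lambda)}{a_j+\lambda_2},\qquad a_j=\|g_j\|^2/\delta. \tag{2}
$$

The usual algorithm has $\delta=1$. We write $b^N$ for the result of $N$ sweeps, and set $\nu=2/\delta-1>0$.

**Condition 4.** In (2), $\lambda$ and $\delta$ are fixed, $N\to\infty$ at any rate as $p\to\infty$, and $\lambda_2N\to0$.

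This covers the lasso, and also a weak ridge term that has not yet had time to act.

The phenotypic variance tends to one, so we measure out-of-sample $R^2$ by

$$
A^2(b)=\frac{(b^\top\Sigma\beta_0)^2}{\|b\|_\Sigma^2},\qquad A^2(0)=0 .
$$

The mean squared error of the best multiple of $b$ is $\|\beta_0\|_\Sigma^2-A^2(b)$.

### 2.3 The ray

Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $G^\top G$. Put $M=D/\delta+L$ and $\mu=\frac\nu2\min_j\|g_j\|^2$. Then

$$
x^\top Mx=\tfrac12\|Gx\|^2+\tfrac\nu2x^\top Dx\ge\tfrac12\|Gx\|^2+\mu\|x\|^2. \tag{3}
$$

**Lemma 1.** *Let $s$ be any vector and $G$ any matrix with nonzero columns.*

*(a) There is a pair $(v,u)$, with $v$ unique, such that*

$$
Gv=0,\qquad s-G^\top u-Mv\in\lambda\,\partial\|v\|_1. \tag{4}
$$

*(b) $F_{\lambda,0}$ has a minimizer if and only if $v=0$, if and only if $\|s-G^\top u'\|_\infty\le\lambda$ for some $u'$. Otherwise it is unbounded below.*

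*(c) $\|b^N/N-v\|\le\|u\|/\sqrt{2\mu N}+\lambda_2N\|v\|/\mu$.*

This deterministic lemma is auxiliary. It belongs to the theory of Dykstra's algorithm, which is dual to coordinate descent (Tibshirani, 2017; see Bauschke and Borwein, 1994, for two disjoint sets). We prove it because we need a bound that is uniform in the dimension.

For $\delta=1$, the points $u+\sum_{l\le j}g_lv_l$ form a cycle of projections onto the slabs $\{u':|s_j-g_j^\top u'|\le\lambda\}$, in the sense of Gubin et al. (1967). Since $Wv=0$, the limiting score is zero on every member of the panel. We will see that it still predicts in the population.

## 3 Diverging iterates with isotropic features

### 3.1 Asymptotic results

Here $d=1$, so $\Sigma=I_p$.

**Theorem 1.** *Assume Conditions 1–4 with $d=1$ and $\delta=1$. The equation*

$$
\inf_{\tau>0}\ \gamma_w\tau^{-2}\,\mathbb E\,{\rm soft}^2(S+\tau Z;\lambda)=1
$$

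*has a unique root $\lambda_c>0$. W.h.p., (1) has a minimizer if $\lambda>\lambda_c$ and has none if $\lambda<\lambda_c$.*

*For $0\le\lambda<\lambda_c$, write $\pi=\mathbb P(|S+\tau Z|>\lambda)$. The equations*

$$
1-\zeta=e^{-\gamma_w\pi\zeta},\qquad \tau^2\pi=(1-\zeta/2)\,\mathbb E\,{\rm soft}^2(S+\tau Z;\lambda) \tag{5}
$$

*have a unique solution $(\zeta,\tau)\in(0,1)\times(0,\infty)$, and*

$$
A^2(b^N)\to\frac{\{\mathbb E\,\bar\beta\,{\rm soft}(S+\tau Z;\lambda)\}^2}{\mathbb E\,{\rm soft}^2(S+\tau Z;\lambda)} .
$$

In this notation, the fixed point equations of Su et al. (2024, Theorem 1) read $\tau^2=\gamma_w\mathbb E\,{\rm soft}^2(S+\tau Z;\lambda)$, with $\gamma_w\pi<1$. They have no solution when $\lambda<\lambda_c$. The boundedness argument in that paper uses $\|Wx\|\ge\sigma_{\min}(W)\|x\|$ with the smallest nonzero singular value, which fails on the kernel of $W$.

Below the threshold, (5) takes over. Its first equation forces $\gamma_w\pi>1$, so the ray has more active variants than the panel has individuals.

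### 3.2 A case study with Gaussian effects

Let $\bar\beta\sim N(0,h^2)$ and $\alpha=\lambda/(h^2+\gamma_x+\tau^2)^{1/2}$. With $\Phi,\varphi$ the standard normal distribution function and density, $\pi=2\Phi(-\alpha)$. Put $\psi=(1+\alpha^2)\pi-2\alpha\varphi(\alpha)$ and $\alpha_c=\Phi^{-1}(1-1/(2\gamma_w))$. Theorem 1 becomes

$$
\lambda_c^2=\frac{(h^2+\gamma_x)\,\alpha_c}{2\gamma_w\varphi(\alpha_c)-\alpha_c},\qquad
A^2(b^N)\to\frac{h^4}{h^2+\gamma_x}\Big\{\frac{\pi^2}{\psi}-\Big(1-\frac\zeta2\Big)\pi\Big\}. \tag{6}
$$

For $\gamma_w=10$, the estimator does not exist until $\lambda$ exceeds $1.98$ standard deviations of the summary statistics. The factor in braces is $0.22$ at the threshold, $0.60$ at $\alpha=1/2$, and $0.50$ at $\lambda=0$. Thus accuracy can improve substantially after the minimizer disappears.

At $\lambda=0$ the factor is $\zeta/2$, where $1-\zeta=e^{-\gamma_w\zeta}$. The ridge formula of Su et al. (2024, Theorem 5) gives $1-1/\gamma_w$ as the ridge penalty vanishes. The ray is therefore different from the vanishing-ridge limit.

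## 4 Diverging iterates with correlated features

Let $L_0$ be the strictly lower triangular part of $\Sigma_0$. For $t\in[0,1]$, define

$$
P_t=\Sigma_0+t(\nu I_d+L_0-L_0^\top).
$$

This matrix weights LD with earlier variants by $1+t$ and LD with later variants by $1-t$. Its symmetric part is positive definite, so each $x\in\mathbb R^d$ determines a unique $\eta_t(x)$ with

$$
x-P_t\,\eta_t(x)\in\lambda\,\partial\|\eta_t(x)\|_1. \tag{7}
$$

The map $\eta_0$ is the lasso with the population LD. The map $2\eta_1$ is one sweep of (2) from zero, with the population LD and no ridge term. For $\tau>0$, put

$$
Y=\eta_t(S+\tau\Sigma_0^{1/2}Z),\qquad
Q(t,\tau)=\frac{\gamma_w}{d\tau^2}\mathbb E\|Y\|_{\Sigma_0}^2,\qquad
{\rm df}(t,\tau)=\frac{\gamma_w}{d\tau}\mathbb E\,Z^\top\Sigma_0^{1/2}Y .
$$

### 4.1 The existence threshold

The first part of the next theorem needs no block structure.

**Theorem 2.** *(a) Fix any $\Sigma\succ0$, any $s$, and $0\le\lambda<\|s\|_\infty$. Let $W$ have $n_w<p$ independent $N(0,\Sigma)$ rows. Define*

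$$
n_*=\mathbb E\min_{a\ge0}{\rm dist}^2(z,a\mathcal K),\qquad \mathcal K=\Sigma^{-1/2}([-\lambda,\lambda]^p-s),\quad z\sim N(0,I_p).
$$

*Let $\varepsilon\in(0,1)$ and $\ell=\sqrt{8p\log(4/\varepsilon)}$. The probability that $F_{\lambda,0}$ has a minimizer is at least $1-\varepsilon$ if $n_w\ge n_*+\ell$, and at most $\varepsilon$ if $n_w\le n_*-\ell$.*

*(b) Under Conditions 1–3, the function $q(\lambda)=\inf_{\tau>0}Q(0,\tau)$ decreases strictly and continuously from $\gamma_w$ to $0$. Define $\lambda_c$ by $q(\lambda_c)=1$. W.h.p., (1) has a minimizer if $\lambda>\lambda_c$ and has none if $\lambda<\lambda_c$.*

### 4.2 Existence of a unique solution to the fixed point equations

The ray is governed by the equations

$$
Q(t,\tau)={\rm df}(t,\tau)=\frac{\operatorname{artanh}t}{t}. \tag{8}
$$

**Proposition 1.** *For $0\le\lambda<\lambda_c$ and $\delta\in(0,2)$, equations (8) have a unique solution $(t_*,\tau_*)\in(0,1)\times(0,\infty)$.*

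### 4.3 Asymptotic results

Let $Y_*$ denote $Y$ at $(t_*,\tau_*)$.

**Theorem 3.** *Assume Conditions 1–4 and $0\le\lambda<\lambda_c$. For every pseudo-Lipschitz $\phi$,*

$$
\frac dp\sum_{m=1}^{p/d}\phi\Big(\Sigma_{(m)},\sqrt p\,\beta_{0,(m)},s_{(m)},\frac{b^N_{(m)}}N\Big)\to\mathbb E\,\phi(\Sigma_0,\bar\beta,S,2t_*Y_*). \tag{9}
$$

*The same holds with $v$ in place of $b^N/N$. In particular,*

$$
A^2(b^N)\to A^2_{\rm CD}(\lambda):=\frac{(\mathbb E\,\bar\beta^\top\Sigma_0Y_*)^2}{d\,\mathbb E\|Y_*\|_{\Sigma_0}^2}.
$$

The form of (8) has a simple explanation. During a sweep, the vector $u+\sum_{l\le j}g_lv_l$ travels along the genome and returns to its starting point. Each of $K$ segments shrinks it by a factor $1-\theta/K$ and adds independent Gaussian noise. It is therefore a periodic autoregressive process. Its response to its own input on later laps is $1/(e^\theta-1)$, and its variance is proportional to $\coth(\theta/2)/\theta$. Substituting $t=\tanh(\theta/2)$ gives $P_t$ and (8). Section S.6 makes this precise.

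## 5 Comparison with $L_1$ and $L_2$ regularized estimators

Soft thresholding of $s$ ignores the panel. Its limiting accuracy is

$$
A_{\rm M}^2(\lambda)=\frac{\{\mathbb E\,\bar\beta^\top\Sigma_0\,{\rm soft}(S;\lambda)\}^2}{d\,\mathbb E\|{\rm soft}(S;\lambda)\|_{\Sigma_0}^2}.
$$

**Theorem 4.** *Assume Conditions 1–3. Fix $\gamma_x$ and the law of $(\Sigma_0,\bar\beta)$.*

*(a) For every $\varepsilon>0$ and all sufficiently large $\gamma_w$, the following holds w.h.p. Simultaneously for all $\lambda,\lambda_2\ge0$, every minimizer $b$ of $F_{\lambda,\lambda_2}$ satisfies $A^2(b)\le\sup_{\lambda'\ge0}A^2_{\rm M}(\lambda')+\varepsilon$.*

*(b) Fix $\lambda$ and $\delta$. Then $\lambda<\lambda_c$ for all large $\gamma_w$, and $t_*\to1$ as $\gamma_w\to\infty$.*

With a small panel, the minimizers thus gain nothing over ignoring LD. The diverging iterates instead behave like one sweep with the *population* LD, applied to noisier summary statistics. Informally, the sweep forgets distant variants and so acts as an LD window. The difference can be nearly the whole heritability.

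**Corollary 1.** *For every $h^2\in(0,1)$ and $\varepsilon>0$, there are a model satisfying Conditions 1–3, a step $\delta$, and $\lambda\in(0,\lambda_c)$ such that, under Condition 4, w.h.p.:*

1. *every lasso, ridge or elastic net minimizer, at any tuning parameters, has $A^2<\varepsilon$;*
2. *the diverging iterates have $A^2(b^N)>h^2-\varepsilon$.*

*With the usual step $\delta=1$, the same holds with $h^2/2-\varepsilon$ in the second statement.*

## 6 Discussion

When $n_w<p$, the path of the reference panel lasso has two phases. Above $\lambda_c$, the objective defines the estimator. Below $\lambda_c$, the algorithm defines it, and its step size and ordering affect the accuracy even after arbitrarily many sweeps. Discarding divergent runs can therefore discard the best scores on the path.

Our results have three limitations. We assume Gaussian genotypes. Theorem 3 requires i.i.d. LD blocks of fixed size, so it does not cover long-range LD or architectures that vary systematically along the genome. Finally, Section 5 compares procedures that use the full matrix $W^\top W$, as in Su et al. (2024). It makes no claim against methods that are given the LD blocks or estimate them.

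# Appendix

Throughout the appendix, $n=n_w$.

## S.1 Proofs for Section 2

*Proof of Lemma 1.* (a) Let $\iota$ be the convex indicator of $\ker G$. The operator $M+\partial(\lambda\|\cdot\|_1+\iota)$ is maximal monotone, and strongly monotone by (3). It therefore takes the value $s$ at exactly one point $v$. This is (4).

(b) If $v\ne0$, multiplying (4) by $v$ gives $s^\top v-\lambda\|v\|_1=v^\top Mv>0$. Hence $F_{\lambda,0}(av)\to-\infty$ as $a\to\infty$. If $v=0$, then $\|s-G^\top u\|_\infty\le\lambda$. Any $u'$ with this property gives

$$
F_{\lambda,0}(b)\ge\tfrac12\|Gb\|^2-u'^\top Gb\ge-\tfrac12\|u'\|^2 .
$$

The infimum is then attained, by the Frank–Wolfe theorem on each orthant.

(c) Write $s-G^\top u-Mv=\lambda\xi$ with $\xi\in\partial\|v\|_1$, and define

$$
V(b)=\tfrac12\|Gb-u\|^2+\lambda(\|b\|_1-\xi^\top b)\ge0 .
$$

A sweep satisfies $s-G^\top Gb^k-M(b^{k+1}-b^k)-\lambda_2b^{k+1}=\lambda\xi^{k+1}$ with $\xi^{k+1}\in\partial\|b^{k+1}\|_1$. Put $\Delta^k=b^{k+1}-b^k-v$. Subtracting the two equations gives

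$$
\rho:=G^\top(Gb^k-u)+\lambda(\xi^{k+1}-\xi)=-M\Delta^k-\lambda_2b^{k+1}.
$$

The first expression shows that $\rho^\top v=\lambda(v^\top\xi^{k+1}-\|v\|_1)\le0$. By convexity of $\|\cdot\|_1$ and (3),

$$
V(b^{k+1})-V(b^k)\le\rho^\top(\Delta^k+v)+\tfrac12\|G\Delta^k\|^2\le-\mu\|\Delta^k\|^2-\lambda_2\langle\Delta^k,b^{k+1}\rangle .
$$

Now $b^{k+1}=(k+1)v+\sum_{l\le k}\Delta^l$, and $\sum_{l\le k<N}\langle\Delta^k,\Delta^l\rangle\ge0$. So $\mathcal E=\sum_{k<N}\|\Delta^k\|^2$ satisfies

$$
\mu\mathcal E\le\tfrac12\|u\|^2+\lambda_2N^{3/2}\|v\|\sqrt{\mathcal E}.
$$

Solve for $\sqrt{\mathcal E}$ and use $\|b^N/N-v\|\le\sqrt{\mathcal E/N}$. ∎

We also record a stability bound. If $s-G^\top u'-Mv'+e\in\lambda\partial\|v'\|_1$, then monotonicity of the subdifferential, (3) and $Gv=0$ give

$$
\mu\|v-v'\|^2\le\|Gv'\|\,\|u-u'\|+\|e\|\,\|v-v'\|. \tag{S.1}
$$

## S.2 Proofs for Section 3

Theorem 1 is a special case of Theorem 2, Proposition 1 and Theorem 3. For $d=\delta=1$, we have $Y={\rm soft}(S+\tau Z;\lambda)/(1+t)$ and ${\rm df}=\gamma_w\pi/(1+t)$. Put $\zeta=2t/(1+t)$. Then $1/(1+t)=1-\zeta/2$ and $2\operatorname{artanh}t=-\log(1-\zeta)$, so (8) is (5).

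For (6), put $\sigma^2=h^2+\gamma_x+\tau^2$. Then $\mathbb E\,{\rm soft}^2=\sigma^2\psi$, and $\mathbb E\,\bar\beta\,{\rm soft}=h^2\pi$ by Stein's lemma. Equation (5) gives $(h^2+\gamma_x)/\sigma^2=1-(1-\zeta/2)\psi/\pi$, which yields the accuracy formula.

At $\lambda_c$, the infimum in Theorem 1 is attained (Section S.4). The derivative of $\mathbb E\,{\rm soft}^2$ in $\tau^2$ is $\pi$, so stationarity gives $\gamma_w\pi=1$. Hence $\alpha=\alpha_c$ and $(h^2+\gamma_x)/\sigma^2=1-\gamma_w\psi$. Substituting into $\lambda_c=\alpha_c\sigma$ completes (6). ∎

## S.3 Supporting lemmas

**Lemma S.1.** *There is a vector $s^\circ$ with $\|s-s^\circ\|=o_P(\sqrt p)$ such that the triples $(\Sigma_{(m)},\sqrt p\,\beta_{0,(m)},s^\circ_{(m)})$ are i.i.d. copies of $(\Sigma_0,\bar\beta,S)$, independent of $W_0$.*

*Proof.* Let $\sigma_y^2=\|\beta_0\|_\Sigma^2+1-h^2$ and $a=\Sigma^{1/2}\beta_0/\sigma_y$. Gaussian conditioning on $y$ gives

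$$
X^\top y=\sigma_y^{-2}\|y\|^2\Sigma\beta_0+\|y\|\,\Sigma^{1/2}(I-aa^\top)^{1/2}z,
$$

where $z\sim N(0,I_p)$ is independent of $(\Sigma,\beta_0,y,W_0)$. We have $\sigma_y\to1$, $\|y\|^2/n_x\to1$ and $\|(I-aa^\top)^{1/2}z-z\|=O_P(1)$. Take $s^\circ=\sqrt p\,\Sigma\beta_0+\sqrt{\gamma_x}\Sigma^{1/2}z$. ∎

Let $M^\Sigma$ be $I/\delta$ plus the strictly lower triangular part of $\Sigma$.

**Lemma S.2.** *W.h.p., $\|M_{II}-M^\Sigma_{II}\|\le C\sqrt{|I|/p}+o(1)$ uniformly over intervals $I\subset\{1,\dots,p\}$. Moreover, w.h.p. $\mu\ge\nu/4$, $\|G\|\le C$ and $\|u\|+\|v\|\le C\sqrt p$.*

*Proof.* Let $H=G^\top G-\Sigma$ and $x_I=(\sqrt{|I|}+\sqrt{6\log p})/\sqrt n$. The Gaussian singular value bounds of Davidson and Szarek (2001) give $\|H_{II}\|\le d(2x_I+x_I^2)$ with probability at least $1-2p^{-3}$. W.h.p. this holds for all intervals. In particular, $\|D-I\|=o(1)$ and $\|G\|\le C$.

Bisect $I$ recursively. The strictly lower triangular part of $H_{II}$ is a sum over $O(\log p)$ levels. Level $l$ consists of corner blocks of the matrices $H_{I'I'}$, for disjoint intervals $I'$ of length at most $2^{-l}|I|+1$. Its norm is therefore at most $C\sqrt{2^{-l}|I|/p}+C\sqrt{(\log p)/p}$. Summing over $l$ proves the first claim, and hence $\|M\|\le C$.

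Multiplying (4) by $v$ gives $\|v\|\le\|s\|/\mu\le C\sqrt p$. Then $\|G^\top u\|\le\|s\|+\|M\|\|v\|+\lambda\sqrt p$. Finally, w.h.p.

$$
\sigma_{\min}(G^\top)\ge\tfrac12\sqrt{c_0}(\sqrt{\gamma_w}-1), \tag{S.2}
$$

which bounds $\|u\|$. ∎

**Lemma S.3.** *(a) The map $\eta_t$ is odd and $1/c_0$-Lipschitz, and $\eta_t(x)$ is continuous in $(t,\Sigma_0,x)$.*

*(b) The matrix $J=\Sigma_0^{1/2}\nabla\eta_t\,\Sigma_0^{1/2}$ satisfies $\|J\|\le1$ and $\operatorname{tr}J\ge(1+t\nu/d)\|J\|_F^2$. It is continuous in $(\Sigma_0,x)$ at every point where $x$ avoids finitely many hyperplanes depending on $\Sigma_0$. At $x=S+\tau\Sigma_0^{1/2}Z$, we have ${\rm df}=\gamma_w\mathbb E\operatorname{tr}J/d$.*

*(c) $\mathbb E\|Y\|\ge c(1+\tau)$, with $c$ independent of $t$, $\tau$ and $\gamma_w$. Consequently $Q\ge c\gamma_w(1+\tau^{-2})$.*

*Proof.* Oddness is clear from (7). For $y=\eta_t(x)$ and $y'=\eta_t(x')$, monotonicity gives

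$$
(y-y')^\top(x-x')\ge\|y-y'\|_{\Sigma_0}^2+t\nu\|y-y'\|^2 .
$$

This proves the Lipschitz bound. Continuity follows by treating a change of $P_t$ as a change of $x$.

Since $\|\Sigma_0\|\le d$, the same inequality gives $z^\top Jz\ge(1+t\nu/d)\|Jz\|^2$ for all $z$. Both bounds in (b) follow. Outside finitely many hyperplanes, the inequalities in (7) off the support $\mathcal A$ are strict. There the signed support is locally constant, and $\nabla\eta_t$ is $((P_t)_{\mathcal A\mathcal A})^{-1}$ padded with zeros. The formula for df is Stein's lemma.

For (c), (7) gives $\|\eta_t(x)\|\ge g(x)/C$, where $g(x)=(\|x\|-\lambda\sqrt d)_+$. Since $g$ is even and convex and $Z$ is symmetric,

$$
\mathbb E g(S+\tau\Sigma_0^{1/2}Z)\ge\max\{\mathbb Eg(S),\ \mathbb Eg(\tau\Sigma_0^{1/2}Z)\}.
$$

The first term is positive and the second grows linearly in $\tau$. ∎

The last lemma is Theorem 1 of Gerbelot and Berthier (2021), for a star graph with a linear map at its centre.

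**Lemma S.4 (State evolution).** *Let $U_1,\dots,U_K$ be independent $n\times p_k$ matrices with i.i.d. $N(0,1/n)$ entries, where each $p_k/n$ has a positive limit. Let $R$ be a fixed $K\times K$ matrix. Let $z_k^0$ be deterministic vectors and $f_k:\mathbb R^{p_k}\to\mathbb R^{p_k}$ deterministic, uniformly Lipschitz maps. Starting from $u_k^0=0$, iterate*

$$
w_k^i=U_kf_k(z_k^i)+\omega_k^iu_k^i,\qquad
u_k^{i+1}=\sum_lR_{kl}w_l^i,\qquad
z_k^{i+1}=-U_k^\top u_k^{i+1}+R_{kk}f_k(z_k^i),
$$

*where $\omega_k^i=n^{-1}\operatorname{div}f_k(z_k^i)$. Suppose that $\|z_k^0\|^2/n$ converges. Suppose also that $n^{-1}\mathbb E\langle f_k(\mathsf z),f_k(\mathsf z')\rangle$ converges whenever each argument is $z_k^0$ or centred Gaussian, the Gaussian arguments being jointly Gaussian and i.i.d. across coordinates.*

*Then every uniformly pseudo-Lipschitz function of finitely many $w_k^i/\sqrt n$ and $z_k^i/\sqrt n$ is within $o_P(1)$ of its expectation under the following law. Set $\mathsf z_k^0=z_k^0$. The $2K$ families $(\mathsf w_k^i)_{i\ge0}$ and $(\mathsf z_k^i)_{i\ge1}$ are independent, centred Gaussian, and i.i.d. across coordinates, with*

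$$
{\rm cov}(\mathsf w_k^i,\mathsf w_k^j)=\lim n^{-1}\mathbb E\langle f_k(\mathsf z_k^i),f_k(\mathsf z_k^j)\rangle,\qquad
{\rm cov}(\mathsf z_k^{i+1},\mathsf z_k^{j+1})=\sum_lR_{kl}^2\,{\rm cov}(\mathsf w_l^i,\mathsf w_l^j).
$$

## S.4 Proofs for Section 4.1

*Proof of Theorem 2.* (a) By Lemma 1(b), a minimizer exists exactly when the row space of $W_0=W\Sigma^{-1/2}$ meets $\mathcal K$. The set $\mathcal K$ is compact and does not contain $0$. So this happens exactly when that uniformly random $n$-dimensional subspace meets the closed cone $\mathcal C=\bigcup_{a\ge0}a\mathcal K$ nontrivially.

The statistical dimension of $\mathcal C$ is $p-\mathbb E\,{\rm dist}^2(z,\mathcal C)=p-n_*$. Theorem I of Amelunxen et al. (2014) states that a nontrivial intersection has probability at least $1-\varepsilon$ when the two dimensions sum to at least $p+\ell$, and at most $\varepsilon$ when they sum to at most $p-\ell$. This proves (a).

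(b) Let $\mathcal K_0=\Sigma_0^{-1/2}([-\lambda,\lambda]^d-S)$ and $\Gamma_\lambda(a)=\gamma_w\mathbb E\,{\rm dist}^2(Z,a\mathcal K_0)/d$. By (7), $x-\Sigma_0\eta_0(x)$ is the point of $[-\lambda,\lambda]^d$ nearest to $x$ in the norm $\|\cdot\|_{\Sigma_0^{-1}}$. Hence $\Gamma_\lambda(1/\tau)=Q(0,\tau)$.

The function $\Gamma_\lambda(a)$ is jointly continuous. Since $S$ is unbounded, it tends to infinity with $a$, locally uniformly in $\lambda$. Thus $q(\lambda)=\min_{a\ge0}\Gamma_\lambda(a)$ is continuous. Also $q(0)=\gamma_w$, and $q(\lambda)\le\Gamma_\lambda(1)\to0$ as $\lambda\to\infty$.

For $\lambda>0$, the point $k=\Sigma_0^{-1/2}\{\lambda\,{\rm sign}(\Sigma_0^{-1/2}Z)-S\}$ lies in $\mathcal K_0$ and has $\mathbb EZ^\top k>0$. Therefore $q(\lambda)<\gamma_w=\Gamma_\lambda(0)$, and the minimum is attained at some $a>0$. For $a>0$, $\Gamma_\lambda(a)$ is strictly decreasing in $\lambda$. So $q$ is strictly decreasing.

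It remains to show that $n_*/n\to q(\lambda)$. The function $\hat\Gamma(a)={\rm dist}^2(z,a\mathcal K)/n$ is convex, and its square root is Lipschitz with constant $O_P(1)$. By Lemma S.1 and the law of large numbers, it converges to $\Gamma_\lambda$ pointwise, and hence locally uniformly. Convexity and coercivity give $\min\hat\Gamma\to q(\lambda)$.

Since $\min\hat\Gamma\le\|z\|^2/n$, this convergence holds in $L^1$. It therefore holds for the conditional expectation $n_*/n$. Finally, $\|s\|_\infty>\lambda$ w.h.p. by Lemma S.1. Apply (a) conditionally on $(\Sigma,s)$. ∎

## S.5 Proofs for Section 4.2

*Proof of Proposition 1.* **Existence.** Put $\Lambda(t)=\operatorname{artanh}(t)/t$, with $\Lambda(0)=1$. The functions $Q$ and df are continuous on $[0,1]\times(0,\infty)$. We check signs on the sides of a rectangle $[t_0,t_1]\times[\tau_0,\tau_1]$.

If $\lambda>0$, take $t_0=0$. Then $Q(t_0,\tau)\ge q(\lambda)>\Lambda(t_0)$ for all $\tau$. If $\lambda=0$, then $J=\Sigma_0^{1/2}P_t^{-1}\Sigma_0^{1/2}$ and $Q\ge\gamma_w\mathbb E\|J\|_F^2/d$. This bound tends to $\gamma_w>1$ as $t\to0$. So some $t_0>0$ has $Q(t_0,\tau)>\Lambda(t_0)$ for all $\tau$.

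By Lemma S.3, ${\rm df}\le\gamma_w$, while $Q\to\infty$ as $\tau\to0$, uniformly in $t$. So $Q>{\rm df}$ at a small $\tau_0$.

Multiplying (7) by $Y$ gives

$$
\frac{d\tau^2}{\gamma_w}(Q-{\rm df})=\mathbb E\big[S^\top Y-t\nu\|Y\|^2-\lambda\|Y\|_1\big].
$$

Oddness gives $\mathbb ES^\top\eta_t(\tau\Sigma_0^{1/2}Z)=0$, so the Lipschitz bound gives $\mathbb ES^\top Y\le\mathbb E\|S\|^2/c_0$. By Lemma S.3(c), the right side tends to $-\infty$ as $\tau\to\infty$, uniformly in $t\in[t_0,1]$. So $Q<{\rm df}$ at a large $\tau_1$.

Finally, $Q$ is bounded on $[0,1]\times[\tau_0,\tau_1]$, so $Q<\Lambda$ at some $t_1<1$. The Poincaré–Miranda theorem gives a common zero of $Q-\Lambda$ and $Q-{\rm df}$. It is interior, because the boundary inequalities are strict.

**Uniqueness.** The proof of (9) in Section S.6 applies to any solution of (8). All solutions therefore give the same law of $(\Sigma_0,S,2tY)$. Put $\chi=(1-t)/(2t)$ and note that

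$$
P_t/(2t)=I/\delta+L_0+\chi\Sigma_0=:B_\chi. \tag{S.3}
$$

On the open positive orthant, the conditional density of $2tY$ given $(\Sigma_0,S)$ equals that of the Gaussian vector $B_\chi^{-1}(S-\lambda\mathbf 1+\tau\Sigma_0^{1/2}Z)$. Gaussian densities that agree on an open set are equal.

For two solutions, the common mean $x$ thus satisfies $B_\chi x=B_{\chi'}x=S-\lambda\mathbf 1$, which is nonzero almost surely. Hence $\chi=\chi'$. Equality of the covariances then gives $\tau=\tau'$. ∎

## S.6 Proofs for Section 4.3

*Proof of Theorem 3.* Fix any solution $(t,\tau)$ of (8), and put $\theta=2\operatorname{artanh}t$. Then $\chi=(1-t)/(2t)=1/(e^\theta-1)$. For one block, define

$$
f(z)=2t\,\Sigma_0^{1/2}\eta_t(S+\Sigma_0^{1/2}z).
$$

By (8) and Lemma S.3(b),

$$
\frac{\gamma_w}d\mathbb E\operatorname{div}f(\tau Z)=\theta,\qquad
\frac{\gamma_w}d\mathbb E\|f(\tau Z)\|^2=2t\theta\tau^2,\qquad
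\frac{\gamma_w}d\mathbb E\|\nabla f(\tau Z)\|_F^2\le\frac{2t\theta}{1+t\nu/d}. \tag{S.4}
$$

We construct an approximate solution of (4) with the required law. Fix a large integer $K$. Constants in this proof do not depend on $K$.

**Step 1: The recursion.** Split the blocks into $K$ consecutive segments of asymptotically equal length. A subscript $k$ denotes restriction to segment $k$, and is read modulo $K$. Then $G_k=U_k\Sigma_k^{1/2}$, with $U_k$ as in Lemma S.4. Let $f_k$ apply $f$ to each block of segment $k$, with $s^\circ$ in place of $S$.

With $x=1-\theta/K$, define the circulant matrix

$$
R_{k,k-m}=\kappa\,\frac{x^{m-1}}{1-x^K},\qquad m=1,\dots,K,
$$

where $\kappa>0$ is chosen so that $\sum_lR_{kl}^2=K/(2t\theta)$. Since

$$
\sum_{m=1}^K\frac{x^{2m-2}}{(1-x^K)^2}=\frac{1+x^K}{(1-x^2)(1-x^K)}=\frac K{2t\theta}\{1+O(K^{-1})\},
$$

we have $\kappa=1+O(K^{-1})$ and $R_{kk}=\chi+O(K^{-1})$.

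Run the recursion of Lemma S.4 from an independent $z^0\sim N(0,\tau^2I_p)$, and put $v_k^i=\Sigma_k^{-1/2}f_k(z_k^i)$. The definition of $R$ gives, for $i\ge1$,

$$
u_{k+1}^i=(1-\theta/K)u_k^i+\kappa\,w_k^{i-1}. \tag{S.5}
$$

**Step 2: State evolution.** Only laws matter, so we may take the blocks of $(\Sigma,\sqrt p\,\beta_0,s^\circ,z^0)$ from one infinite i.i.d. sequence, and condition on it. The strong law verifies the hypotheses of Lemma S.4.

By (S.4), the choice of $\kappa$, and induction, each $\mathsf z_k^i$ with $i\ge1$ has variance $\tau^2$, and each $\mathsf w_k^i$ has variance $2t\theta\tau^2/K$. It follows that (9) holds with $(s^\circ,v^i)$ in place of $(s,b^N/N)$. Also, $\|u_k^i\|^2/n\to\tau^2$ for $i\ge1$.

The empirical law of the blocks of $(\Sigma,s^\circ,z^i)$ in each segment converges weakly. The function $\operatorname{div}f$ is bounded and almost everywhere continuous by Lemma S.3(b). Hence $\omega_k^i\to\theta/K$.

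**Step 3: Successive iterates are close.** Let $r_i$ be the limiting correlation between $z_k^i$ and $z_k^{i+1}$. It does not depend on $k$, and $r_0=0$. State evolution gives

$$
r_{i+1}=\frac{\gamma_w\,\mathbb E\langle f(\tau Z),f(\tau\tilde Z)\rangle}{2t\theta\tau^2d},
$$

where $Z,\tilde Z$ are standard Gaussian with cross-covariance $r_iI_d$. The same number is the correlation between $\mathsf w_k^i$ and $\mathsf w_k^{i+1}$.

The Hermite expansion and the inequality $1-r^j\le j(1-r)$ give

$$
\mathbb E\|f(\tau Z)-f(\tau\tilde Z)\|^2\le2(1-r_i)\tau^2\,\mathbb E\|\nabla f(\tau Z)\|_F^2 .
$$

With (S.4), this yields $1-r_{i+1}\le(1-r_i)/(1+t\nu/d)$. Fix $i=i(K)$ such that $1-r_{i-1}\le K^{-2}$. Then w.h.p. $\|v^i\|\le C\sqrt p$ and $\|v^i-v^{i-1}\|\le C\sqrt p/K$.

**Step 4: An approximate solution of (4).** The recursion gives $G_kv_k^i=w_k^i-\omega_k^iu_k^i$. Combining this with (S.5),

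$$
u_k^i=u_1^i+\sum_{l<k}G_lv_l^i+\varepsilon_k,\qquad
\varepsilon_k=\sum_{l<k}\big\{\kappa w_l^{i-1}-w_l^i+(\omega_l^i-\theta/K)u_l^i\big\},
$$

for $1\le k\le K+1$. The families $\mathsf w_l$ are independent, so

$$
\lim\frac{\|\varepsilon_k\|^2}n\le2t\theta\tau^2\{(\kappa-1)^2+2\kappa(1-r_i)\}\le\frac C{K^2}.
$$

Since $u_{K+1}^i=u_1^i$, we obtain $\|Gv^i\|=\|\varepsilon_{K+1}\|\le C\sqrt p/K$ w.h.p.

By (7) and (S.3),

$$
s_k^\circ+\Sigma_k^{1/2}z_k^i-(M^\Sigma_{kk}+\chi\Sigma_k)v_k^i\in\lambda\partial\|v_k^i\|_1 .
$$

Here $\Sigma_k^{1/2}z_k^i=-G_k^\top u_k^i+R_{kk}\Sigma_kv_k^{i-1}$. Also, $(Mv^i)_k=M_{kk}v_k^i+G_k^\top\sum_{l<k}G_lv_l^i$. Substituting gives

$$
s-G^\top u_1^i-Mv^i+e\in\lambda\partial\|v^i\|_1,
$$

where

$$
e_k=(s_k^\circ-s_k)-G_k^\top\varepsilon_k+(M_{kk}-M_{kk}^\Sigma)v_k^i+\Sigma_k(R_{kk}v_k^{i-1}-\chi v_k^i).
$$

Summed over $k$, the squared norms of the four terms are, respectively:

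- $o_P(p)$, by Lemma S.1;
- at most $Cp/K$ w.h.p., by the bound on $\varepsilon_k$;
- at most $Cp/K$ w.h.p., by Lemma S.2;
- at most $Cp/K^2$ w.h.p., by Steps 1 and 3.

Thus $\|e\|^2\le Cp/K$ w.h.p.

**Step 5: Conclusion.** By Lemma S.2 and Step 2, $\|u-u_1^i\|\le C\sqrt p$ w.h.p. The stability bound (S.1) now gives $\|v-v^i\|^2\le Cp/K$ w.h.p. The averages of $\phi$ at $(s,v)$ and at $(s^\circ,v^i)$ therefore differ by at most $C/\sqrt K$ w.h.p. Letting $K\to\infty$ proves (9) for $v$.

By Lemma 1(c), Lemma S.2 and Condition 4, $\|b^N/N-v\|=o_P(\sqrt p)$. So (9) holds for $b^N/N$ as well. Applying it to the numerator and denominator of $A^2$ gives the accuracy formula. The limiting denominator is positive by Lemma S.3(c). ∎

## S.7 Proofs for Section 5

In this section, constants do not depend on $\gamma_w\ge2$.

*Proof of Theorem 4.* (a) We first treat large $\lambda$. A minimizer has $F_{\lambda,\lambda_2}(b)\le0$, so w.h.p. $\lambda\|b\|_1\le s^\top b\le C\sqrt p\|b\|$. Let $a=\sqrt p\,\Sigma\beta_0$, and let $a^{>}$ keep the entries of $a$ that exceed $\sqrt{\bar\lambda}$ in absolute value. For $\lambda\ge\bar\lambda$,

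$$
|a^\top b|\le\sqrt{\bar\lambda}\,\|b\|_1+\|a^>\|\|b\|\le\big(C\sqrt{p/\bar\lambda}+\|a^>\|\big)\|b\| .
$$

Also, $A^2(b)\le(a^\top b)^2/(c_0p\|b\|^2)$ for $b\ne0$. By the law of large numbers, we can fix $\bar\lambda$ so that w.h.p. all these minimizers have $A^2(b)\le\varepsilon$.

Now let $\lambda\le\bar\lambda$ and $x_\lambda={\rm soft}(s;\lambda)$. W.h.p. $\|x_\lambda\|\ge\|x_{\bar\lambda}\|\ge c\sqrt p$. Let $\Pi$ be the projection onto the row space of $G$.

For fixed $\lambda$, the vector $x_\lambda$ is independent of $W_0$, so $\|Gx_\lambda\|\le C\sqrt p$ w.h.p. By (S.2), $\|\Pi x_\lambda\|\le C\sqrt{p/\gamma_w}$. Since $\|x_\lambda-x_{\lambda'}\|\le\sqrt p\,|\lambda-\lambda'|$, a finite grid makes this bound uniform on $[0,\bar\lambda]$.

The function $H(x)=\frac12\|x\|^2-s^\top x+\lambda\|x\|_1$ is minimized at $x_\lambda$, with value $-\|x_\lambda\|^2/2$. The vector $x'=x_\lambda-\Pi x_\lambda$ lies in $\ker G$, and

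$$
H(x')-H(x_\lambda)\le\tfrac12\|\Pi x_\lambda\|^2+2\lambda\sqrt p\,\|\Pi x_\lambda\|\le Cp/\sqrt{\gamma_w}.
$$

For large $\gamma_w$ this gives $H(x')<0$. Then $s^\top x'>\lambda\|x'\|_1$, so $F_{\lambda,0}$ has no minimizer.

If $\lambda_2>0$ and $b$ minimizes $F_{\lambda,\lambda_2}$, then $x=\lambda_2b$ minimizes $H(x)+\|Gx\|^2/(2\lambda_2)$. Hence $H(x)\le H(x')$, and strong convexity gives $\|x-x_\lambda\|^2\le Cp/\sqrt{\gamma_w}$. Therefore $A^2(b)\le A^2(x_\lambda)+C\gamma_w^{-1/4}$. Finally, $A^2(x_\lambda)\to A_{\rm M}^2(\lambda)$ uniformly on $[0,\bar\lambda]$, by Lemma S.1 and the Lipschitz bound in $\lambda$.

(b) Lemma S.3(c) gives $Q\ge c\gamma_w$. Both $q(\lambda)$ and $\operatorname{artanh}(t_*)/t_*$ therefore tend to infinity with $\gamma_w$. ∎

*Proof of Corollary 1.* Use two types of block, each with probability $1/2$:

- $\Sigma_0=I_d$ and $\bar\beta\sim N(0,2h^2I_d)$;
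- $\Sigma_0=d^{-1}I_d+(1-d^{-1})\mathbf 1\mathbf 1^\top$ and $\bar\beta=0$.

**The minimizers.** We show that $\sup_\lambda A_{\rm M}^2(\lambda)\to0$ as $d\to\infty$. For $\lambda\ge\bar\lambda$, Cauchy–Schwarz gives

$$
A_{\rm M}^2(\lambda)\le\mathbb E\big[\bar\beta_1^2\,\mathbf 1\{|S_1|>\bar\lambda\}\big].
$$

This bound does not depend on $d$, and it is small for large $\bar\lambda$.

In a block of the second type, $S_1\sim N(0,\gamma_x)$ and $\mathbb E(S_j-S_1)^2\le2\gamma_x/d$. For $\lambda\le\bar\lambda$ and large $d$, such a block therefore satisfies

$$
\mathbb E\|{\rm soft}(S;\lambda)\|_{\Sigma_0}^2\ge(1-d^{-1})\,\mathbb E\Big\{\sum_j{\rm soft}(S_j;\lambda)\Big\}^2\ge c\,d^2,
$$

with $c$ independent of $d$. The numerator of $A_{\rm M}^2$ is $O(d^2)$. So $A_{\rm M}^2=O(1/d)$ uniformly on $[0,\bar\lambda]$.

**The iterates.** Take $\lambda=0$ first. Then

$$
\Sigma_0^{1/2}Y=J(\Sigma_0^{1/2}\bar\beta+\sqrt{\gamma_x}Z'+\tau Z).
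$$

In a block of the first type, $J=aI$ with $a=1/(1+t_*\nu)$. Put $m_1=\mathbb E\operatorname{tr}J/d$ and $m_2=\mathbb E\|J\|_F^2/d$. The equation $Q={\rm df}$ reads $a^2h^2+(\gamma_x+\tau^2)m_2=\tau^2m_1$. Hence

$$
A_{\rm CD}^2(0)=\frac{a^2h^4}{\tau^2m_1}=\frac{a^2h^4(1-m_2/m_1)}{a^2h^2+\gamma_xm_2}.
$$

In a block of the second type, $\Sigma_0$ acts as $I/d$ on the orthogonal complement of $\mathbf 1$. Since $\|P_t^{-1}\|\le1/(t\nu)$ and $\|J\|\le1$, we get $\|J\|_F^2\le\operatorname{tr}J\le1+1/(t_*\nu)$.

Thus $m_1=a/2+O(1/d)$ and $m_2=a^2/2+O(1/d)$, uniformly for $t_*\ge1/2$. By Theorem 4(b), $a\to\delta/2$ as $\gamma_w\to\infty$. Therefore

$$
\lim_{d\to\infty}\lim_{\gamma_w\to\infty}A_{\rm CD}^2(0)=\Big(1-\frac\delta2\Big)\frac{h^4}{h^2+\gamma_x/2}.
$$

Choose $\delta$ small (or $\delta=1$), then $\gamma_x$ small, then $d$ large, and then $\gamma_w$ large. Theorems 3 and 4(a) give both claims at $\lambda=0$.

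Finally, (S.1) shows that the solutions of (4) at penalties $\lambda$ and $0$ differ by at most $\lambda\sqrt p/\mu$. The solution at $0$ has norm at least $c\sqrt p$ w.h.p. So the second claim persists for all sufficiently small $\lambda>0$. ∎
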